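# A loss threshold for inferring the top of a multicast tree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Loss recovery protocols mostly use the first few levels of a multicast tree, and top-down inference algorithms have been proposed for this reason. Their guarantees ask for as many probe packets as the whole tree needs, and assume that every receiver gets a constant fraction of the probes. This assumption fails in deep trees. We ask how many probes the top levels need by themselves, when all we know about the rest of the tree is that each link delivers a packet with probability at least $p>1/2$. For $n$ receivers, the answer is a constant if $p>1/\sqrt2$, $\Theta(\log n)$ if $p=1/\sqrt2$, and $\Theta(n^{\log_2(1/(2p^2))})$ if $p<1/\sqrt2$. Thus below a link loss rate of about 29.3%, a bounded number of probes suffices for trees of any size and depth, even if almost all receivers get nothing. From that rate on, no bounded number of probes determines even the degree of the root.

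## 1 Introduction

A multicast packet that is dropped on a link is missed by all receivers below that link. The resulting correlations allow the multicast tree to be inferred without help from routers. Datta [5] observed that local loss recovery often needs only the top of the tree, and gave an algorithm, TD, that produces the top first. His guarantee is $O(\epsilon^{-2}\ln(n/\delta))$ probes, where $\epsilon$ is the smallest link loss rate and $\delta$ is the failure probability. The bound is the same however few levels are wanted.

It also assumes that every receiver gets a constant fraction of the probes, which limits the depth to $O(1/\epsilon)$. In a complete binary tree whose links succeed with probability $p$, a receiver gets a probe with probability only $n^{-\log_2(1/p)}$. Receivers that get nothing cannot be told apart. So any algorithm that places all the receivers needs $\Omega(n^{\log_2(1/p)})$ probes, for every $p<1$.

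In this paper we ask whether the top of the tree can be learned without paying for the bottom.

### 1.1 Previous work

Ratnasamy and McCanne [14] build the tree bottom-up, treating a group of receivers as one receiver that gets a probe if any member does. Duffield, Horowitz, Lo Presti and Towsley [6] prove that such grouping is consistent and analyze its failure probability on a fixed tree. Our statistic $\alpha$ is the one used in [5, 6]. Ni and Tatikonda [13] give guarantees that apply once all pairwise distances are well estimated. Top-down methods have also been analyzed for general latent trees [1] and for irreversible mutations [15]. All these guarantees concern the placement of every leaf, which in the loss model is subject to the polynomial barrier above.

In phylogenetics, the sample complexity of the whole tree changes from logarithmic to polynomial when the leaves cease to carry information about ancestral states [4, 10, 11]. The same loss of information gives lower bounds for the deepest splits [12]. Our threshold has a different cause. For every $p>1/2$, a probe that reaches a node goes on to reach a receiver below it with constant probability. What fails at $p=1/\sqrt2$ is that *two* probes reach a common receiver.

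We borrow several tools. Lemma 8 adapts the second moment estimate of Lyons [9] to a random target set. Trying all subsets of one sample and evaluating them on another is an idea from property testing [7]. Theorem 3 combines a birthday argument with the linear-fractional laws of branching process theory [2].

### 1.2 Our contributions

Let $\gamma=\log_2(1/(2p^2))$ and

$$M_p(n)=\sum_{j=0}^{\lfloor\log_2 n\rfloor}(2p^2)^{-j}=\begin{cases}\Theta(1)& p>1/\sqrt2,\\ \Theta(\log n)& p=1/\sqrt2,\\ \Theta(n^{\gamma})& 1/2<p<1/\sqrt2.\end{cases}$$

**Inference from overlaps between probes:** We recover any fixed number of levels from $O(M_p(n))$ probes, whatever the shape of the tree below them (Theorem 6). The algorithm uses only the list of pairs of probes that reached a common receiver. Since $\gamma<\log_2(1/p)$, it beats the barrier above for every $p\in(1/2,1)$.

**Matching lower bound:** Every algorithm needs $\Omega(M_p(n))$ probes (Theorem 2). The threshold $1/\sqrt2$ persists if only the degree of the root is wanted (Theorem 3).

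**Bounded end-to-end loss:** Under the assumption of [5], all receivers can be placed in the top levels with $O(\epsilon^{-1}\ln n)$ probes plus a term independent of $n$ (Corollary 7). The coefficient of $\ln n$ in [5] is of order $\epsilon^{-2}$.

## 2 Our model and problem description

**The network model** The tree is rooted at the source, and every internal node has at least two children. The leaves are the receivers, and they carry arbitrary distinct names. We write $C_v$ for the set of receivers below $v$. The edge into $v$ has weight $p_v$, and $a_v$ is the product of the weights from the root to $v$.

Fix $\epsilon>0$, $1/2<p\le1-\epsilon$, and integers $d\ge2$, $h\ge1$. The *top* consists of the nodes of depth at most $h$. A tree is *admissible* if:

- it has at most $n$ receivers and all its weights lie in $[p,1]$;
- every top node has at most $d$ children, and the edges to them have weight at most $1-\epsilon$.

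**The packet loss model** For each probe, the edge into $v$ is open with probability $p_v$, independently over edges and probes. The probe reaches the set $R$ of receivers joined to the root by open edges. An algorithm sees the sets $R_1,\dots,R_m$ reached by $m$ probes.

A probe *hits* $U$ if $R\cap U\ne\emptyset$, and $\pi(U)$ denotes the probability of this event. The function $\pi$ is monotone and subadditive. We write $\pi_v$ for the same function when the probe starts at $v$, so $\pi=a_v\pi_v$ on subsets of $C_v$.

### 2.1 Inferring the top vs. placing every receiver

We cannot hope to list $C_v$ with few probes. For local recovery it is enough to know a set of receivers that can stand in for it. Define

$$\mathrm{err}_v(S)=\pi(S\setminus C_v)+\big(\pi(C_v)-\pi(S\cap C_v)\big),$$

and call $S$ an *$\eta$-proxy* for $v$ if $\mathrm{err}_v(S)\le\eta$. Except with probability $\eta$, a future packet that hits $C_v$ then also hits $S$, and every member of $S$ that gets the packet lies below $v$.

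### 2.2 Reliability of inference

An algorithm outputs a rooted tree with a number on each edge and a set of receivers at each node. For $0<\eta<1$, the output is *$\eta$-correct* if there is an isomorphism to the top under which every number is within $\eta$ of the edge weight and every set is an $\eta$-proxy. We require this with probability at least $1-\delta$ on every admissible tree. Throughout, $M=M_p(n)$.

## 3 Inference of the top levels

### 3.1 A centralized top-down algorithm

Algorithm TD compares pairs of receivers. Our algorithm, TOP, compares pairs of sets through

$$\alpha(U,V)=\frac{\pi(U)\pi(V)}{\pi(U)+\pi(V)-\pi(U\cup V)}.\tag{1}$$

The denominator is the probability of hitting both sets. For $U,V\subseteq C_u$ we have $\alpha(U,V)\le a_u$, with near equality only if $U$ and $V$ lie essentially below different children of $u$ (Lemma 11).

The sets are supplied by the probes themselves. Some probes are lost everywhere except below $v$, and the union of the sets they reach will be a proxy for $v$. We do not know which probes these are, so we consider all unions. Set

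$$\theta=\frac{2p-1}{32},\qquad c=\theta p^{h+1},\qquad K=\frac{10^6d^3}{c^3\epsilon^{d+1}},\qquad \tau=\frac{c\eta}{K^{h+1}}.$$

Send $m_1$ probes and let $\mathcal F$ be the family of all unions of $R_1,\dots,R_{m_1}$. Send $m_2$ more probes and let $\hat\pi(U)$ be the fraction of them that hit $U$. The sizes $m_1,m_2$ are fixed in Lemma 4. Define $\hat\alpha$ by putting $\hat\pi$ in (1), with value $0$ if the denominator vanishes.

The procedure $\mathrm{Split}(S,r)$ processes a node for which $S$ is an $r$-proxy. Let $\xi=2200r/(\epsilon c^2)$.

1. Let $\mathcal G$ consist of all $U\in\mathcal F$ with $\hat\pi(U)\ge c/2$ and $\hat\pi(U\cup S)-\hat\pi(S)\le3r$.
2. Record $\hat a=\max_{U,V\in\mathcal G}\hat\alpha(U,V)$.
3. If $\hat a-\hat\pi(S)\le c\epsilon^d/2$, declare the node a leaf and stop.
4. Call $U,V\in\mathcal G$ *separated* if $\hat\alpha(U,V)\ge\hat a-2\xi$. Among families of at most $d$ pairwise separated sets, take one with the most members and, subject to that, the largest sum of $\hat\pi$ values. Its members are the proxies of the children.

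TOP starts at the root with $S=R_1\cup\dots\cup R_{m_1}$. It calls Split with $r=K^i\tau$ at each node of depth $i\le h$, and discards the nodes of depth $h+1$. It labels the edge $(u,v)$ with $\hat a_v/\hat a_u$.

### 3.2 Distributed implementation

All values of $\hat\pi$ are determined by the $m_1\times m_2$ Boolean matrix recording which pairs of probes reached a common receiver. This matrix is the OR of one matrix per receiver. It can therefore be accumulated along any overlay tree, with one message of $m_1m_2$ bits from each receiver.

The source announces a proxy by multicasting a subset of $\{1,\dots,m_1\}$. A receiver belongs to the proxy if it got one of those probes. For $p>1/\sqrt2$, no message size depends on $n$.

## 4 Analytical Results

### 4.1 Lower bounds for the complete binary tree

Let $\mathbb B_H$ be the complete binary tree of depth $H$ with all weights $p$. Define

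$$z_0=0,\qquad y_j=1-p+pz_j,\qquad z_{j+1}=y_j^2.$$

A probe misses a given half of $\mathbb B_{j+1}$ with probability $y_j$. The map $y\mapsto1-p+py^2$ is increasing and fixes $(1-p)/p$. Hence both sequences increase, and $1-p\le y_j\le(1-p)/p$.

**Lemma 1** *The probability $s_H$ that two probes reach a common leaf of $\mathbb B_H$ is at most $4/M_p(2^H)$.*

**Proof:** We have $s_0=1$ and $s_{j+1}=1-(1-p^2s_j)^2=2p^2s_j(1-p^2s_j/2)$. Therefore $1/s_{j+1}\ge 1/(2p^2s_j)+1/4$, and the claim follows by induction. ■

**Theorem 2** *Let $n\ge2$, $g=(1-p)(2p-1)$ and $\eta\le g/30$. If an algorithm using $m$ probes is $\eta$-correct with probability at least $2/3$ on every admissible tree, then*

$$2m+1\ge g^2M_p(n)/40.$$

**Proof:** Take $\mathbb B_H$ with $H=\lfloor\log_2n\rfloor$, and name its leaves by a uniformly random bijection $\phi$. In this proof the $R_t$ are sets of leaves, so the algorithm sees the sets $\phi(R_t)$. Let $A$ be the left half of the leaves and $\sigma$ the reflection exchanging the halves. Then

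$$\Pr(\emptyset\ne R\subseteq A)=y_{H-1}(1-y_{H-1})\ge g.$$

Let $W,W'$ be the sets reached by two further independent probes, each conditioned on this event.

Let $S$ be the set that the algorithm outputs for its first child of the root, or $\emptyset$ if there is none. Let $\chi(X)$ indicate whether $\phi(X)$ meets $S$. Consider the event

$$F=\{\chi(W)=\chi(W')\ne\chi(\sigma W)\}.$$

If $S$ is an $\eta$-proxy for the left child, each of the equalities $\chi(W)=1$, $\chi(W')=1$, $\chi(\sigma W)=0$ fails with probability at most $\eta/g$. For the right child the same holds with $0$ and $1$ exchanged. Hence $\Pr(F)\ge\frac23(1-3\eta/g)\ge0.6$.

Let $I$ be the event that $W\cup\sigma W$ is disjoint from $W',R_1,\dots,R_m$. Fix all these sets so that $I$ holds, and fix the algorithm's random choices. Exchange the names of $x$ and $\sigma x$ for every $x\in W$. This preserves the law of $\phi$. It changes neither the algorithm's input nor $\chi(W')$, and it exchanges $\chi(W)$ with $\chi(\sigma W)$. It therefore maps $F$ into its complement. So $\Pr(F\cap I)\le1/2$, and $I$ fails with probability at least $0.1$.

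On the other hand, $\sigma W$ never meets $W'$. By the union bound and Lemma 1, $I$ fails with probability at most

$$\frac{2ms_H}{g}+\frac{s_H}{g^2}\le\frac{4(2m+1)}{g^2M}.$$

Comparing the two bounds gives the result. ■

NOTE: The exchange argument uses only that $\chi(X)$ is computed from the algorithm's output and the names in $X$. The bound thus applies to any rule that tells, from the receivers of a future packet, which of the two halves lost it.

### 4.2 Lower bounds for the degree of the root

When no two probes overlap, the data reveal only the counts $|R_t|$. These might still determine the shape of the top. We show that they do not.

**Theorem 3** *Let $p\le1/\sqrt2$, $\epsilon\le1/15$, $d\ge3$, and let $n$ be large. Any algorithm that finds the degree of the root with probability at least $2/3$ on every admissible tree uses*

$$m\ge\tfrac16\sqrt{M_p(n^{1/4})}$$

*probes. This is $\Omega(\sqrt{\log n})$ for $p=1/\sqrt2$ and $\Omega(n^{\gamma/8})$ for $p<1/\sqrt2$.*

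**Proof:** For $b\ge1$, let $G(z,b)$ be the law of a variable that is $0$ with probability $z$, and otherwise is geometric on $\{1,2,\dots\}$ with mean $b$. Its generating function at $s$ is $(1+zbw)/(1+bw)$, where $w=1/s-1$. Multiplying generating functions gives

$$G(z,b)*G(z',zb)=G(zz',b)\qquad(zb\ge1).\tag{2}$$

Placing an edge of weight $p'$ above a tree with count law $G(z,b)$ gives the law $G(1-p'+p'z,b)$.

Let $T_0(b)$ be an infinite path with weights $1-1/b$, each node of which carries a leaf on an edge of weight $1$. Its count has law $G(0,b)$. Let $T_{j+1}(b)$ consist of a root joined by edges of weight $p$ to $T_j(b)$ and $T_j(y_jb)$. By (2) and induction, the count of $T_j(b)$ has law $G(z_j,b)$.

Put $H=\lfloor\frac14\log_2n\rfloor\ge\max(13,h)$, $y=y_H$ and $b=4^{H+3}$. We compare two trees.

- In $T'$, the root is joined by edges of weight $p$ to $T_H(b)$, $T_H(yb)$ and $T_H(y^2b)$.
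- In $T''$, the root is joined by edges of weight $p''=(1-y^{3/2})/(1-z_H)$ to $T_H(b)$ and $T_H(y^{3/2}b)$.

By (2), both counts have law $G(y^3,b)$.

We check the weights. Since all $y_j>1/4$, every path has parameter between $4$ and $b$, so its weights are at least $3/4>p$. Also $z_H\le y^2$, so with $t=\sqrt y\ge1/2$,

$$p=\frac{1-y}{1-z_H}\le p''\le\frac{1-t^3}{1-t^4}=1-\frac1{1+t^{-1}+t^{-2}+t^{-3}}\le\frac{14}{15}.$$

Now truncate each path to $2bH$ leaves in $T'$ and to $3bH$ leaves in $T''$, making its last node a leaf. Both trees then have $384H\,8^H\le16^H\le n$ receivers and are admissible. In each tree, truncation changes the count with probability at most $3\cdot2^He^{-2H}\le3\cdot2^{-H}$. Write $M'=M_p(2^H)=M_p(n^{1/4})$ and note that $M'\le2^{H+1}$. The two count laws are then within $12/M'$ in total variation.

Name the receivers of both trees uniformly at random from the same set of names. Two probes that share a receiver both reach the start of the same path. By Lemma 1 this has probability at most $3s_H\le12/M'$. If the $m$ probes reach disjoint sets of leaves, the algorithm sees uniformly random disjoint sets of names of the given sizes, in either tree. The total variation distance between the two inputs is therefore at most

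$$2\binom m2\frac{12}{M'}+m\frac{12}{M'}=\frac{12m^2}{M'}.$$

Success with probability $2/3$ on both trees requires this to be at least $1/3$. ■

### 4.3 Upper bounds for a single node

Let $P_v\in\mathcal F$ be the union of those $R_t$, $t\le m_1$, that are contained in $C_v$. These sets appear only in the analysis.

**Lemma 4** *One can choose $m_1+m_2\le c_1M\ln(2/\delta)$ so that with probability at least $1-\delta$:*

*(i) $\pi(C_v)-\pi(P_v)\le\tau$ for every node $v$ of depth at most $h+1$;*

*(ii) $|\hat\pi(U)-\pi(U)|\le\tau$ for every $U\in\mathcal F$.*

*Here $c_1$ is independent of $n$ and $\delta$. For fixed $p,d,h$, it is polynomial in $1/\epsilon$ and $1/\eta$.*

**Proof:** There are at most $N=d^{h+2}$ nodes of depth at most $h+1$. Fix one, $v$. Call a probe *confined* if the path to $v$ is open and all other edges leaving proper ancestors of $v$ are closed. This has probability at least $(p\epsilon^{d-1})^{h+1}\ge\epsilon^{d(h+1)}$. A confined probe is distributed as a probe started at $v$.

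Take $L$ from Lemma 10, and set

$$k=\lceil\log_2(4N/\delta)\rceil,\qquad m_1=\lceil8Lk\,\epsilon^{-d(h+1)}\rceil.$$

By the Chernoff bound, at least $Lk$ probes are confined, except with probability $2^{-k}$. Form $k$ groups of $L$ confined probes. By Lemma 10 for the subtree at $v$, each group independently ensures (i) for $v$ with probability at least $1/2$. So (i) fails for some $v$ with probability at most $2N2^{-k}\le\delta/2$.

The family $\mathcal F$ has at most $2^{m_1}$ members and is independent of the second batch. By Hoeffding's inequality, $m_2=\lceil\tau^{-2}(m_1+\ln(4/\delta))\rceil$ gives (ii) except with probability $\delta/2$. ■

**Lemma 5** *Assume (i) and (ii). Let $S\in\mathcal F$ be an $r$-proxy for a top node $u$, with $\tau\le r\le c\eta/K$. Then $\mathrm{Split}(S,r)$ gives $|\hat a-a_u|\le c\eta/4$ and decides correctly whether $u$ is a leaf. If $u$ is internal, the family it returns consists of one $Kr$-proxy for each child.*

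**Proof:** Put $\zeta=6r/\epsilon$ and $\psi=16d\xi/(c\epsilon^d)$. The constants were chosen so that

$$2r\le\zeta\le\frac{c^2\xi}{352},\qquad 3d^2\psi\le Kr\le c\eta.$$

In particular $\xi\le\psi<c/(4d)$ and $\xi<c\eta\epsilon^d/4$. By Lemma 8, $a_v\ge\pi(C_v)\ge c$ for all $v$ of depth at most $h+1$.

*Step 1.* Let $v$ be $u$ or a child of $u$. Then $\hat\pi(P_v)\ge c-2\tau\ge c/2$. Also $\pi(P_v\cup S)-\pi(S)$ is the probability of hitting $P_v$ and missing $S$, which is at most $r$. So $P_v\in\mathcal G$.

Next we show that $\pi(U\setminus C_u)\le\zeta$ for every $U\in\mathcal G$. This is trivial at the root. Otherwise, with probability at least $\epsilon\,\pi(U\setminus C_u)$, the edge into $u$ is closed and $U\setminus C_u$ is hit. Such a probe either hits $U$ and misses $S$, or hits $S\setminus C_u$. Hence $\epsilon\,\pi(U\setminus C_u)\le(3r+2\tau)+r\le6r$.

*Step 2.* Write $U^\circ=U\cap C_u$. For $U,V\in\mathcal G$ we now have

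$$|\hat\pi(U)-\pi(U^\circ)|\le2\zeta,\qquad|\hat\pi(U\cup V)-\pi(U^\circ\cup V^\circ)|\le3\zeta,\qquad\pi(U^\circ)\ge c/4.$$

By Lemma 11, $\alpha(U^\circ,V^\circ)\le1$, so its denominator is at least $c^2/16$. Passing to $\hat\alpha(U,V)$ changes the numerator by at most $4\zeta$ and the denominator by at most $7\zeta\le c^2/32$. Therefore

$$|\hat\alpha(U,V)-\alpha(U^\circ,V^\circ)|\le\frac{11\zeta}{c^2/32}\le\xi.\tag{3}$$

By Lemma 11, the maximum of $\alpha(U^\circ,V^\circ)$ over $\mathcal G$ is $a_u$. It is attained by $P_v,P_w$ for distinct children $v,w$, or by $P_u,P_u$ if $u$ is a leaf. So $|\hat a-a_u|\le\xi$.

*Step 3.* Since $|\pi(S)-\pi(C_u)|\le r$, the tested quantity is within $2\xi<c\epsilon^d/2$ of $a_u-\pi(C_u)$. The latter is $0$ for a leaf and at least $a_u\epsilon^d\ge c\epsilon^d$ otherwise. So the test is correct.

*Step 4.* By (3), the sets $P_v$ of the children are pairwise separated. Conversely, if $U,V$ are separated then $\alpha(U^\circ,V^\circ)\ge a_u-4\xi$. By Lemma 11, for every child $v$,

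$$\pi(U\cap C_v)\,\pi(V\cap C_v)\le4\xi\epsilon^{-d}.$$

For each $U\in\mathcal G$, subadditivity gives a child $v(U)$ with $\pi(U\cap C_{v(U)})\ge c/(4d)$. Any $V$ separated from $U$ then satisfies

$$\pi(V\cap C_{v(U)})\le\psi<c/(4d).\tag{4}$$

So $U\mapsto v(U)$ is injective on every pairwise separated family, and it is a bijection from the chosen family to the children.

Let $S_v$ be the member assigned to $v$. By (4) and Step 1, $\pi(S_v\setminus C_v)\le\zeta+(d-1)\psi\le d\psi$. By the choice of the family,

$$\sum_v\hat\pi(S_v)\ge\sum_v\hat\pi(P_v)\ge\sum_v(\pi(C_v)-2\tau).$$

It follows that $\sum_v(\pi(C_v)-\pi(S_v\cap C_v))\le d(3\tau+d\psi)$. Every term of this sum is nonnegative, so

$$\mathrm{err}_v(S_v)\le d\psi+3d\tau+d^2\psi\le3d^2\psi\le Kr.\qquad■$$

### 4.4 Upper bounds for algorithm TOP

**Theorem 6** *On every admissible tree, TOP uses at most $c_1M_p(n)\ln(2/\delta)$ probes and is $\eta$-correct with probability at least $1-\delta$.*

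**Proof:** Assume (i) and (ii) of Lemma 4. The initial set is $P_{\mathrm{root}}$, which is a $\tau$-proxy for the root. Since $K^h\tau=c\eta/K$, Lemma 5 applies inductively at all depths $i\le h$. It gives the correct shape, and a $K^i\tau$-proxy for each node of depth $i$. For an edge $(u,v)$ of the top, $\hat a_u\ge c/2$, and so

$$\left|\frac{\hat a_v}{\hat a_u}-p_v\right|\le\frac{|\hat a_v-a_v|+|\hat a_u-a_u|}{\hat a_u}\le\eta.\qquad■$$

**Corollary 7** *Suppose that, in place of the lower bound $p$ on the weights, every receiver gets a probe with probability at least $q$. Then the top and all its sets $C_v$ can be found exactly, with probability at least $1-\delta$, from*

$$\frac{8}{q\epsilon}\ln n+c_2\ln\frac2\delta$$

*probes, where $c_2$ depends only on $q,\epsilon,d,h$.*

**Proof:** In every subtree, a nonempty set is hit with probability at least $q$. By (5) below, Lemma 10 holds with $L=\lceil q^{-1}\ln(2/\tau)\rceil$. A probe is confined with probability at least $q\epsilon^{d(h+1)}$, and we may take $c=q$. With these changes the proof of Theorem 6 gives a bound independent of $n$.

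Run TOP with $\eta=q\epsilon/8$ and failure probability $\delta/2$. Since $\eta<q$, each proxy $S_v$ is contained in $C_v$. For a receiver $x$ and a top node $v$ other than the root, consider the event that a probe reaches $x$ and misses $S_v$. Its probability is at most $q\epsilon/8$ if $x\in C_v$, and at least $q\epsilon$ otherwise.

Send $m_3$ more probes, and put $x$ in $C_v$ if this event has frequency below $q\epsilon/2$. By the Chernoff bounds, each decision is wrong with probability at most $e^{-q\epsilon m_3/8}$. There are at most $nd^{h+1}$ decisions, so $m_3=\lceil\frac8{q\epsilon}\ln(2nd^{h+1}/\delta)\rceil$ suffices. ■

### 4.5 Running time of TOP

Fix all parameters except $n$. The matrix of Section 3.2 takes time $O(nm_1m_2)$ to compute, and the searches in Split take time $2^{O(m_1)}$. The total is $O(n)$ for $p>1/\sqrt2$, polynomial for $p=1/\sqrt2$, and $\exp(O(n^\gamma))$ for $p<1/\sqrt2$.

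## 5 Discussion

Theorems 2 and 6 determine, within constant factors, how the sample complexity of the top levels depends on $n$ for every $p>1/2$. Placing all the receivers requires enough probes for each receiver to get one. Inferring the top requires only enough for a new probe that reaches anyone to overlap an earlier one.

Three questions remain open. First, our constants are far too large for practical use, and we have not determined the best dependence on $\epsilon,\eta,d$ and $h$. Second, for $p<1/\sqrt2$ we do not know whether $O(n^\gamma)$ probes suffice in polynomial time. Third, for the degree of the root alone we have located the threshold, but the exponent below it is only shown to lie between $\gamma/8$ and $\gamma$.

## A Bounds for the overlap of probes

In this appendix a tree has at most $n$ receivers, weights at least $p$, and at least two children at each internal node. We study $\pi(R)$, the probability, given one probe, that a second probe overlaps it. Put $x_0=\theta/(24M)$.

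We use the Paley–Zygmund inequality: if $Z\ge0$ and $0\le t<1$, then $\Pr(Z>t\,\mathbb EZ)\ge(1-t)^2(\mathbb EZ)^2/\mathbb EZ^2$. See [3] for this and for the Chernoff and Hoeffding bounds.

**Lemma 8** *In every tree, $\Pr(\pi(R)\ge x_0)\ge\theta$. In particular, $\Pr(R\ne\emptyset)\ge\theta$.*

**Proof:** Deleting subtrees and lowering weights can only decrease $R$ and $\pi$. So assume that the tree is binary with all weights $p$. Embed it in the infinite binary tree with weights $p$, and write $|x|$ for the depth of $x$.

Let $D=\lfloor\log_2n\rfloor+1$, and let $\Lambda$ be the set of nodes of depth $D$ that equal or descend from a receiver. The receivers satisfy $\sum_x2^{-|x|}=1$, and those deeper than $D$ contribute at most $n2^{-D-1}<1/2$. Hence $|\Lambda|\ge2^{D-1}$. The number of ordered pairs in $\Lambda$ whose last common ancestor $x\wedge y$ has depth $j$ is thus at most $|\Lambda|2^{D-j}\le2|\Lambda|^22^{-j}$.

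Let $\Gamma,\Gamma'$ be the subsets of $\Lambda$ reached by two independent probes. If they meet, the probes share a receiver. Condition on the first probe and apply the Paley–Zygmund inequality with $t=0$ to $|\Gamma\cap\Gamma'|$. When $\Gamma\ne\emptyset$, this gives

$$\pi(R)\ge\frac{|\Gamma|^2}{Q},\qquad Q=\sum_{x,y\in\Gamma}p^{-|x\wedge y|}.$$

With $\mu=\mathbb E|\Gamma|=|\Lambda|p^D$, the pair count gives

$$\mathbb E|\Gamma|^2\le2\mu^2\sum_{j\ge0}(2p)^{-j}\le\frac{4\mu^2}{2p-1},\qquad\mathbb EQ\le2\mu^2\sum_{j=0}^D(2p^2)^{-j}\le6\mu^2M.$$

So $|\Gamma|>\mu/2$ with probability at least $2\theta$. By Markov's inequality, $Q>6\mu^2M/\theta$ with probability at most $\theta$. If the first event occurs and the second does not, then $\pi(R)\ge x_0$. ■

**Lemma 9** *In every tree and for every $j\ge0$,*

$$\Pr\big(\pi(R)<p^jx_0\mid R\ne\emptyset\big)\le\beta_j:=(1-\theta)(1-\theta^3/4)^j.$$

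**Proof:** We use induction on $j$, for all trees at once. Lemma 8 gives the case $j=0$. A one-node tree has $\pi(R)=1$, so suppose the root has children.

Let $J$ be the set of children $v$ with $R\cap C_v\ne\emptyset$. By Lemma 8, each child is in $J$ independently with probability at least $\theta/2$. So $\Pr(|J|\ge2\mid J\ne\emptyset)\ge\theta^2/4$.

Given $J$, the sets $R\cap C_v$ for $v\in J$ are independent. Each is distributed as the set reached by a probe started at $v$, conditioned to be nonempty. Moreover $\pi(R)\ge p\,\pi_v(R\cap C_v)$ for each $v$. Hence

$$\Pr\big(\pi(R)<p^{j+1}x_0\mid R\ne\emptyset\big)\le\mathbb E\big[\beta_j^{|J|}\mid J\ne\emptyset\big]\le\beta_j\Big(1-(1-\beta_j)\frac{\theta^2}4\Big)\le\beta_{j+1}.\qquad■$$

**Lemma 10** *For $0<\tau\le1/2$ there is $L\le M\tau^{-\kappa}$, with $\kappa$ depending only on $p$, such that the following holds in every tree. With probability at least $1/2$, the union $U$ of the sets reached by $L$ probes satisfies $\pi(C_{\mathrm{root}})-\pi(U)\le\tau$.*

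**Proof:** The difference is the probability, given $U$, that a further probe reaches some receiver but misses $U$. Conditioning on that probe instead,

$$\mathbb E\big[\pi(C_{\mathrm{root}})-\pi(U)\big]=\mathbb E\big[\mathbf 1_{R\ne\emptyset}\,(1-\pi(R))^L\big].\tag{5}$$

By Lemma 9, this is at most $\beta_j+\exp(-Lp^jx_0)$ for every $j$. Take the least $j$ with $\beta_j\le\tau/4$, which is $O(\ln(1/\tau))$, and let $L=\lceil p^{-j}x_0^{-1}\ln(4/\tau)\rceil$. Then (5) is at most $\tau/2$, and Markov's inequality completes the proof. ■

## B A lemma on shared losses

We use Harris's inequality [8]: for independent edge states, two increasing events are nonnegatively correlated, and so are two decreasing events.

**Lemma 11** *Let $u$ be a top node of an admissible tree, and let $U,V\subseteq C_u$ be nonempty. Then $\alpha(U,V)\le a_u$, with equality if $u$ is a leaf or if $U$ and $V$ lie below distinct children of $u$. For every child $v$ of $u$,*

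$$a_u-\alpha(U,V)\ge\epsilon^d\,\pi(U\cap C_v)\,\pi(V\cap C_v).$$

**Proof:** Start a probe at $u$. Let $\rho$ be the probability that it hits both sets, and let $\Delta=\rho-\pi_u(U)\pi_u(V)$. By Harris's inequality $\Delta\ge0$, and by (1),

$$a_u-\alpha(U,V)=a_u\Delta/\rho\ge a_u\Delta.$$

In the two stated equality cases the hitting events are independent, so $\Delta=0$.

For a child $w$, let $f_w(X)$ be the probability that this probe misses $X\cap C_w$. We have $f_w(U\cup V)\ge\epsilon$, and Harris's inequality gives $f_w(U\cup V)\ge f_w(U)f_w(V)$. Complementing both events does not change their covariance, so

$$\Delta=\prod_wf_w(U\cup V)-\prod_wf_w(U)f_w(V)\ge\epsilon^{d-1}\big(f_v(U\cup V)-f_v(U)f_v(V)\big).$$

The last bracket is the covariance of hitting $U\cap C_v$ and hitting $V\cap C_v$. Put $x=\pi_v(U\cap C_v)$ and $y=\pi_v(V\cap C_v)$. By Harris's inequality below $v$, the bracket is at least $p_vxy-p_v^2xy\ge\epsilon p_vxy$. Therefore $a_u\Delta\ge\epsilon^da_vxy\ge\epsilon^d(a_vx)(a_vy)$, as claimed. ■
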